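\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathcal E}
\newcommand{\uq}{\underline q}
\newcommand{\TRW}{T_{\mathrm{RW}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{Multiplicative versus additive random walk Metropolis--Hastings\\
on the real line: sharp worst-case bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random dive Metropolis--Hastings (RDMH) algorithm multiplies or divides the
current state by a random number. We determine how much slower it can be than an
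optimally scaled random walk Metropolis--Hastings (RWMH) algorithm. Let $\pi$ be
any density on $\R$ for which Gaussian RWMH, at its best step size, has
relaxation time at most $\tau$. If the origin is a typical point of $\pi$, then
RDMH with a uniform multiplier has relaxation time $O(\tau^2)$. There are smooth
positive targets on which no origin gives a better order. We also find the exact
worst-case order for signed Beta$(a,b)$ multipliers with $b\le1$. For a
nondecreasing function $\psi$, some multiplier guarantees $O(\tau\psi(\tau))$ at
typical origins if and only if $\int^\infty dt/(t\psi(t))<\infty$, and no
proposal built from a fixed number of draws from the target does better. In
dimension two or more, no proposal built from a single draw satisfies any bound
in terms of $\tau$.
\end{abstract}

\textbf{AMS classification number} \emph{Primary}: 65C05, 60J22.
\emph{Secondary}: 65C40.

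\section{Introduction}

Let $\pi$ be a density from which we wish to sample. A Metropolis--Hastings (MH)
chain at $x$ draws $y$ from a proposal density $q(x\to y)$ and moves there with
probability $1\wedge\{\pi(y)q(y\to x)/\pi(x)q(x\to y)\}$. In the random walk
algorithm (RWMH) the proposal is $x+\sigma Z$, and the step size $\sigma$ must be
matched to the target. The random dive algorithm (RDMH) of \citet{dutta} proposes
$x\e$ or $x/\e$, where the multiplier $\e$ has a density $g$ on $(-1,1)$. It
needs an origin but no unit of length.

\citet{dutta} proved that RDMH is geometrically ergodic for positive continuous
targets with regularly or rapidly varying tails, under a positivity and a moment
condition on $g$. For heavy tails RWMH is not geometrically ergodic \citep{mt},
so RDMH can be infinitely better. On the basis of this theorem and of
simulations, that paper presents RDMH as the superior algorithm on the real line.
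In this article we ask how far this superiority extends: if some step size makes
RWMH fast, how fast must RDMH be?

We measure speed by the relaxation time, the inverse of the spectral gap. Since
RWMH is unaffected by translating the target, the origin of RDMH has to be tied
to the target in some way. We say that a bound holds at \emph{typical origins}
if, for every $\eta>0$, it holds outside a set of origins of $\pi$-probability at
most $\eta$, with a constant that depends on $\eta$ but not on $\pi$. Suppose
that Gaussian RWMH at its best step size has relaxation time at most $\tau$, and
assume nothing else about $\pi$. Our results are the following.

\begin{enumerate}
\item If $|\e|$ is Beta$(a,b)$ with $b\le1$ and has an independent random sign,
then at typical origins the relaxation time of RDMH is at most a constant times
\begin{equation}\label{W}
 W_{a,b}(\tau)=\tau^{1+a}+\tau^{1+b/2}\{1+(1-b)\log\tau\}^{b}.
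\end{equation}
There are smooth positive targets, within the class treated by \citet{dutta}, for
which this order is a lower bound at \emph{every} origin (Theorems~\ref{thm:beta}
and~\ref{thm:betalow}). For the uniform multiplier the order is $\tau^2$.

\item Let $\psi\ge1$ be nondecreasing. Some multiplier guarantees
$O(\tau\psi(\tau))$ at typical origins if and only if
$\int^\infty dt/(t\psi(t))<\infty$. The condition stays necessary for arbitrary
MH proposals that see the target only through a fixed number of draws
(Theorems~\ref{thm:psi} and~\ref{thm:kraft}). Thus
$\tau\log\tau(\log\log\tau)^2$ is attainable and $\tau\log\tau$ is not. In
contrast, the moment condition of \citet{dutta} forces a polynomial loss
(Corollary~\ref{cor:moment}).

\item On $\R^k$ with $k\ge2$, no MH proposal that sees the target only through
one draw has a relaxation time bounded in terms of $\tau$
(Theorem~\ref{thm:high}).
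\end{enumerate}

The theory that followed \citet{dutta} has mainly concerned conditions for
geometric ergodicity. \citet{dey} treat the transformation based samplers of
\citet{db} for super-exponential targets. Related results cover changes of
variable \citep{jg}, position-dependent step sizes \citep{liv} and the mixed
preconditioned Crank--Nicolson kernel \citep{kam}. The closest quantitative work
is on robustness to tuning. \citet{lz} show that the gap of RWMH decays
polynomially in the mismatch between the scales of proposal and target, and
\citet{glr} obtain polynomial decay for general kernels by randomizing the step
size. Those bounds depend on the mismatch, which is unbounded as the target
varies, while ours depend on $\tau$ alone. We know of no earlier comparison of
RDMH with RWMH that holds for all targets. The ordering of \citet{peskun} and
\citet{tierney} does not give one, because the dive proposal fails to dominate a
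multiple of the random walk proposal both near the origin and near infinity.

Section~\ref{sec:def} fixes notation. The upper bounds are proved in
Section~\ref{sec:conv} and the matching examples are constructed in
Section~\ref{sec:ex}. Section~\ref{sec:high} treats higher dimensions, and
Section~\ref{sec:further} lists some questions that remain.

\section{Random dive MH and relaxation times}\label{sec:def}

We write $\pi$ for both the density and its measure. A $\pi$-reversible kernel
$K$ has Dirichlet form and relaxation time
\[
 \E_K(f)=\frac12\iint\{f(x)-f(y)\}^2\,\pi(dx)K(x,dy),\qquad
 T(K)=\sup_f\frac{\Var_\pi f}{\E_K(f)},
\]
the supremum being over nonconstant $f\in L^2(\pi)$. If $T(K)<\infty$, the
ergodic averages of every such $f$ obey a central limit theorem \citep{kv}, and
$2T(K)-1$ is the supremum of the ratio of asymptotic variance to $\Var_\pi f$. A
geometrically ergodic reversible chain has $T(K)<\infty$ \citep{rr}.

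Throughout Sections~\ref{sec:def}--\ref{sec:ex} the random walk increment $Z$ has
a fixed density $\phi$ satisfying the following condition.

\medskip\noindent\textbf{Assumption (S).} The density $\phi$ is even, bounded and
nonincreasing on $[0,\infty)$, and $\mathrm E|Z|^\alpha<\infty$ for some
$\alpha\in(0,2]$.\medskip

This covers normal and Cauchy increments. Let $\TRW(\pi)$ be the infimum over
$\sigma>0$ of the relaxation time of RWMH with increment $\sigma Z$. Rescaling
$Z$ does not change $\TRW$, so we take $\phi\le1$. By monotonicity we also have
$\phi(z)\le1/(2|z|)$.

RDMH with origin $o$ is the MH chain that proposes $o+(x-o)\xi$, where $\xi$
equals $\e$ or $1/\e$ with probability $1/2$ each and $\e\sim g$. We denote its
relaxation time by $T_g(\pi,o)$. It is unchanged when the same affine map is
applied to $\pi$ and $o$. Take $o=0$, and let $\e=\e(x,y)$ be whichever of $x/y$
and $y/x$ lies in $(-1,1)$. Then
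\begin{equation}\label{q}
 q(x\to y)=\frac{|\e|g(\e)}{2|y|},\qquad
 \uq(x,y):=q(x\to y)\wedge q(y\to x)=\frac{|\e|g(\e)}{2\max(|x|,|y|)}.
\end{equation}
Hence the Dirichlet form of RDMH is at least
\begin{equation}\label{D}
 D(f)=\frac12\iint\{f(x)-f(y)\}^2\{\pi(x)\wedge\pi(y)\}\,\uq(x,y)\,dx\,dy.
\end{equation}
For the upper bounds we use the positivity condition of
\citet[Theorem~1]{dutta}.

\medskip\noindent\textbf{Assumption (G).}
$w(t):=\inf_{t\le|\e|<1}|\e|g(\e)$ is positive for every $t\in(0,1)$.\medskip

A \emph{signed Beta$(a,b)$ multiplier} has $|\e|\sim\mathrm{Beta}(a,b)$ and an
independent sign that takes both values with positive probability. If $b\le1$ it
satisfies $w(t)\ge ct^a$. All the multipliers in the numerical work of
\citet{dutta} are of this kind. We shall also refer to two hypotheses of the
geometric ergodicity theorem there. One is the tail condition (A1), that
$\pi(x)/\pi(x\e)\to|\e|^p$ as $|x|\to\infty$ for some $1<p\le\infty$. The other
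is
\begin{equation}\label{moment}
 \int|\e|^{-s_0}g(\e)\,d\e<\infty\quad\text{for some }s_0\in(0,1).
\end{equation}
Neither is assumed in our upper bounds. The letters $c$ and $C$ denote positive
constants that may change from line to line.

\section{Convergence Properties}\label{sec:conv}

Up to the end of the proof of Theorem~\ref{thm:main} we suppose that RWMH with
$\sigma=1$ has spectral gap at least $\gamma\in(0,1/4]$. That is, for all
$f\in L^2(\pi)$,
\begin{equation}\label{gap}
 \gamma\Var_\pi f\le\E(f):=\frac12\iint\{f(x)-f(y)\}^2J(x,y)\,dx\,dy,
\end{equation}
where $J(x,y)=\{\pi(x)\wedge\pi(y)\}\phi(x-y)$. Fix $L\ge1$ with
\begin{equation}\label{L}
 \mathrm E(1\wedge Z^2/L^2)\le\gamma/100.
\end{equation}
One may take $L=C\gamma^{-1/\alpha}$, and $L=10\gamma^{-1/2}$ for the standard
normal. Let $\mu$ be a median of $\pi$ and put $G(s)=\pi((s,\infty))$.

We first record what \eqref{gap} says about the shape of $\pi$. Parts (a) and (b)
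below are quantitative forms of known necessary conditions for geometric
ergodicity \citep{rt,jt}, and the proof of (b) is the argument of \citet{gm}.

\begin{lemma}\label{lem:shape}
\begin{itemize}
\item[(a)] For almost every $x$, $\int_{|y-x|\le L}J(x,y)\,dy\ge\gamma\pi(x)/2$.
\item[(b)] If $s\ge\mu$, then $G(s+L)\le G(s)/2$.
\item[(c)] If $s\ge\mu$ and $0<t\le\gamma G(s)/(8L)$, then
$\int_{s-L}^s\phi(s-x)\I(\pi(x)\ge t)\,dx\ge\gamma/4$.
\end{itemize}
The mirror images of (b) and (c) hold in the left tail.
\end{lemma}

\begin{proof}
(a) Indicator functions in \eqref{gap} give
$\gamma\pi(A)\pi(A^c)\le\int_A\int J(x,y)\,dy\,dx$. If the set where
$\int J(x,y)\,dy<3\gamma\pi(x)/4$ had positive mass, a subset $A$ with
$0<\pi(A)<1/4$ would contradict this. By \eqref{L}, the range $|y-x|>L$
contributes at most $\gamma\pi(x)/100$ to the integral.

(b) Let $f(x)=1\wedge(x-s)_+/L$. It vanishes on a set of mass at least $1/2$, so
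$\Var_\pi f\ge\frac12\int f^2\pi\ge G(s+L)/2$. Only pairs whose larger member
exceeds $s$ contribute to $\E(f)$, so $\E(f)\le\gamma G(s)/100$ by \eqref{L}.

(c) We have $\gamma G(s)/2\le\iint_{x<s<y}J$. Pairs with $y-x>L$ contribute at
most $\gamma G(s)/100$. Pairs with $y-x\le L$ and $\pi(x)<t$ contribute at most
$t\int_0^Lz\phi(z)\,dz\le tL\le\gamma G(s)/8$. On the remaining pairs use
$J(x,y)\le\pi(y)\phi(s-x)$, and divide by $G(s)$.
\end{proof}

Let $0<\eta<1$ and $\theta=\eta\gamma/84$. We call a point $o$
\emph{$\eta$-regular} if
\begin{itemize}
\item[(R1)] each of $(-\infty,o]$ and $[o,\infty)$ has mass at least $\eta/4$;
\item[(R2)] for some $M\in(0,\infty)$, $\pi\le M$ almost everywhere on
$[o-1,o+1]$, and $\pi([o-r,o+r])\ge\theta Mr$ for all $0<r\le1$.
\end{itemize}

\begin{lemma}\label{lem:reg}
Every point outside a set of $\pi$-probability at most $\eta$ is $\eta$-regular.
An $\eta$-regular point satisfies $|o-\mu|\le L\log_2(4/\eta)$.
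\end{lemma}

\begin{proof}
The second claim follows from (R1) and Lemma~\ref{lem:shape}(b). Condition (R1)
fails with probability $\eta/2$. For (R2), let $M_n$ be the essential supremum of
$\pi$ on $[n-1,n+2]$. By Lemma~\ref{lem:shape}(a),
\[
 \sum_{n\in\mathbb Z}M_n\le\frac2\gamma\int\pi(y)\sum_n
 \phi\big(\dist(y,[n-1,n+2])\big)\,dy\le\frac{14}\gamma .
\]
Indeed, at most four of these intervals contain $y$, and those on either side of
$y$ contribute at most $\phi(0)+\int_0^\infty\phi\le3/2$.

We now use the covering argument of the Hardy--Littlewood maximal inequality.
Cells $[n,n+1)$ with $M_n=0$ carry no mass. In any other cell, let $B_n$ be the
set of points $o$ such that $\pi([o-r,o+r])<\theta M_nr$ for some $r\le1$. A
compact subset of $B_n$ is covered by finitely many such intervals $(o-r,o+r)$,
and we may assume that no point lies in three of them. They are contained in
$[n-1,n+2]$, so their radii add up to at most $3$. Hence
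$\pi(B_n)\le3\theta M_n$, and $\sum_n\pi(B_n)\le42\theta/\gamma=\eta/2$.
\end{proof}

Write $\|f\|_A^2=\int_Af^2\pi$ and $\|f\|=\|f\|_\R$. Let $D_{A,B}(f)$ be the
integral of the integrand in \eqref{D} over $A\times B$. If several rectangles
$A\times B$ are disjoint and all lie in $\{|x|<|y|\}$, or all lie in
$\{|x|>|y|\}$, then their $D_{A,B}(f)$ add up to at most $D(f)$.

\begin{lemma}\label{lem:move}
Suppose that $\pi\le t$ almost everywhere on $A$, that $\uq\ge q_0>0$ on
$A\times B$, and that $m:=\int_B\pi\wedge t>0$. Then
\[
 \|f\|_A^2\le\frac{2t}{q_0m}D_{A,B}(f)+\frac{2\pi(A)}{m}\|f\|_B^2 .
\]
\end{lemma}

\begin{proof}
Integrate $f(x)^2\le2\{f(x)-f(y)\}^2+2f(y)^2$ over $A\times B$ against
$\pi(x)\{\pi(y)\wedge t\}/m$. When $\pi(x)\le t$ we have
$\pi(x)\{\pi(y)\wedge t\}\le t\{\pi(x)\wedge\pi(y)\}$.
\end{proof}

All our upper bounds come from the next theorem. The two proposals are compared
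directly only on an annulus. Inside and outside it, RDMH is controlled through
the shape of the target.

\begin{theorem}\label{thm:main}
Assume (S), (G) and \eqref{gap}, and let the point $0$ be $\eta$-regular. Put
$\delta=\theta/512$ and $N=\max\{2048,\,8\log_2(4/\eta)\}$. Let $(R,\ell)$ be
either $(NL,\,L)$ or $(NL\log(L/\gamma),\,1)$, and let
\[
 \Lambda=\sup\{\phi(x-y)/\uq(x,y):\ \delta\le|x|<|y|\le2R\}.
\]
Then, with an absolute constant $C$,
\begin{equation}\label{main}
 T_g(\pi,0)\le\frac C\gamma\left\{\frac1{\eta\,w(\delta)}
 +\frac{\ell}{w(1/16)}+\Lambda\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $f\in L^2(\pi)$.

\underline{\emph{Step I: near the origin.}} Let $F(r)=\pi([-r,r])$. By (R2),
$\theta Mr\le F(r)\le2Mr$ for $r\le1$. Choose $1=r_0>r_1>\cdots$ with
$F(r_j)=F_j:=4^{-j}F(1)$. Then
\[
 F_j/(2M)\le r_j\le F_j/(\theta M).
\]
In particular $r_j\to0$ and $r_4\ge\delta$. The shell
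$A_j=\{r_{j+1}<|x|\le r_j\}$ has mass $3F_j/4$. On $A_{j+1}\times A_j$ we have
$|\e|\ge r_{j+2}/r_j\ge\theta/32\ge\delta$, and so
$\uq\ge w(\delta)\theta M/(2F_j)$. Lemma~\ref{lem:move} with $t=M$ gives
\[
 \|f\|^2_{A_{j+1}}\le\frac6{\theta w(\delta)}D_{A_{j+1},A_j}(f)
 +\frac12\|f\|^2_{A_j}.
\]
Iterating and summing over the shells $A_j$ with $j\ge4$, we get
\begin{equation}\label{inner}
 \|f\|^2_{\{|x|\le\delta\}}\le\frac{12}{\theta w(\delta)}D(f)+\frac18\|f\|^2 .
\end{equation}

\underline{\emph{Step II: the tails.}} Let $r\ge R$. Then $r\ge NL$, so
$L\le r/8$, and $|\mu|\le r/8$ by Lemma~\ref{lem:reg}. Put
\[
 A=(r,2r],\qquad B=[r/8,r/2],\qquad t=2G(r-L)/\gamma .
\]
We have $\pi(A)\le\gamma t/2$, so we may suppose $t>0$. By
Lemma~\ref{lem:shape}(a), $\pi\le t$ almost everywhere on $A$. Also
$\uq\ge w(1/16)/(4r)$ on $A\times B$. We bound $m=\int_B\pi\wedge t$ from below
in two ways.

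The set $B$ contains $\lfloor r/(8L)\rfloor$ non-overlapping intervals of length
$3L$. Consider one of them, with middle third $[s,s+L]$. If $\pi\le t$ almost
everywhere on the middle third, then by Lemma~\ref{lem:shape}(b) the interval
contributes at least $G(s)/2\ge\gamma t/4$ to $m$. Otherwise
Lemma~\ref{lem:shape}(a) applies at a point $x$ of the middle third with
$\pi(x)>t$, and gives
\[
 \frac\gamma2\le\int_{|y-x|\le L}1\wedge\frac{\pi(y)}{\pi(x)}\,dy
 \le\frac1t\int_{|y-x|\le L}t\wedge\pi(y)\,dy.
\]
So the contribution is again at least $\gamma t/4$. Therefore
\begin{equation}\label{m1}
 m\ge\gamma tr/(64L),\qquad 2\pi(A)/m\le64L/r.
\end{equation}

Suppose next that $R=NL\log(L/\gamma)$. Since $L/\gamma\ge4$, we have
$2^{\lfloor r/(2L)\rfloor}\ge(L/\gamma)^5\ge32L/\gamma^2$. By
Lemma~\ref{lem:shape}(b),
\[
 t\le(4/\gamma)\,2^{-\lfloor r/(2L)\rfloor}G(r/2)\le\gamma G(r/2)/(8L).
\]
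Thus Lemma~\ref{lem:shape}(c) applies to every $s\in[r/4,r/2]$. Integrating it
over these $s$ shows that $\{x\in B:\pi(x)\ge t\}$ has Lebesgue measure at least
$\gamma r/16$, whence $m\ge\gamma tr/16$.

For both choices of $(R,\ell)$ we therefore have $m\ge\gamma tr/(64\ell)$ as well
as \eqref{m1}. Lemma~\ref{lem:move} yields
\[
 \|f\|_A^2\le\frac{512\,\ell}{\gamma w(1/16)}D_{A,B}(f)+\frac{64L}r\|f\|^2 .
\]
Sum this over $r=R,2R,4R,\dots$ and add the same bounds for the left tail. As
$256L/R\le1/8$,
\begin{equation}\label{outer}
 \|f\|^2_{\{|x|>R\}}\le\frac{512\,\ell}{\gamma w(1/16)}D(f)+\frac18\|f\|^2 .
\end{equation}

\underline{\emph{Step III: the annulus.}} Let $\Omega=\{\delta<|x|\le2R\}$ and
$\chi(x)=\I_\Omega(x)\{1\wedge(2-|x|/R)\}$. Since $\int\chi\pi\ge\pi(A_0)>0$, we
can subtract a constant from $f$ so that $\int\chi f\pi=0$. This changes neither
$D(f)$ nor $\Var_\pi f$. Checking separately the cases in which two, one or none
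of $x,y$ lie in $\Omega$, we find
\begin{align*}
 \{\chi f(x)-\chi f(y)\}^2\le{}&2\{f(x)-f(y)\}^2\I_\Omega(x)\I_\Omega(y)\\
 &+\{f(x)^2\I_\Omega(x)+f(y)^2\I_\Omega(y)\}\{\chi(x)-\chi(y)\}^2 .
\end{align*}
The function $\chi$ is $1/R$-Lipschitz on $\{|x|>\delta\}$. So for $y\in\Omega$,
by \eqref{L},
\[
 \int\{\chi(x)-\chi(y)\}^2\phi(x-y)\,dx\le2\delta+\gamma/100\le\gamma/8 .
\]
Hence $\E(\chi f)\le2\Lambda D(f)+\gamma\|f\|^2/8$. Applying \eqref{gap} to
$\chi f$ gives
\begin{equation}\label{middle}
 \|f\|^2_{\{\delta<|x|\le R\}}\le\frac{2\Lambda}\gamma D(f)+\frac18\|f\|^2 .
\end{equation}
Now add \eqref{inner}, \eqref{outer} and \eqref{middle}, move $\frac38\|f\|^2$ to
the left side, and use $\Var_\pi f\le\|f\|^2$.
\end{proof}

We always have $\Lambda\le4R/w(\delta/2R)<\infty$. If $\pi$ is bounded away from
$0$ and $\infty$ on compact sets, every point is $\eta$-regular for some $\eta$.
Together with Lemma~\ref{lem:reg} this shows that RDMH has a spectral gap
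whenever RWMH has one, without (A1) or \eqref{moment}.

\begin{corr}
Assume (S) and (G). If $\TRW(\pi)<\infty$, then $T_g(\pi,o)<\infty$ for
$\pi$-almost every $o$. If in addition $\pi$ is bounded away from $0$ and
$\infty$ on compact sets, this holds for every $o$.
\end{corr}

We turn to rates. If $\tau\ge2$ and $\TRW(\pi)\le\tau$, we can rescale the line
so that \eqref{gap} holds with $\gamma=1/(2\tau)$. By Lemma~\ref{lem:reg}, each
of the next two proofs then only has to estimate the right side of \eqref{main}.

\begin{theorem}\label{thm:beta}
Let $\phi$ be the standard normal density, and let $g$ be a signed Beta$(a,b)$
multiplier with $a>0$ and $0<b\le1$. For each $\eta\in(0,1)$ there is
$C=C(g,\eta)$ with the following property. If $\tau\ge2$ and $\pi$ is any density
on $\R$ with $\TRW(\pi)\le\tau$, then
\[
 T_g(\pi,o)\le C\,W_{a,b}(\tau)
\]
for all $o$ outside a set of $\pi$-probability at most $\eta$.
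\end{theorem}

\begin{proof}
Let $\delta\le|x|<|y|\le2R$ and $\e=x/y$, so that $|x-y|=(1-\e)|y|$. If
$\e\le1/2$, then
\[
 \frac{\phi(x-y)}{\uq(x,y)}\le\frac{2|y|\phi(|y|/2)}{w(\delta/|y|)}
 \le C\delta^{-a}|y|^{1+a}\phi(|y|/2)\le C\delta^{-a}.
\]
If $\e>1/2$, then $g(\e)\ge c(1-\e)^{b-1}$, and the ratio is at most
$C|y|^b|x-y|^{1-b}\phi(x-y)\le CR^b$. Since $\delta$ is a constant multiple of
$1/\tau$, \eqref{main} gives $T_g\le C\tau(\tau^a+\ell+R^b)$. Here
$L=10\sqrt{2\tau}$. Take $(R,\ell)=(NL,L)$ if $b=1$, and
$(R,\ell)=(NL\log(L/\gamma),1)$ if $b<1$.
\end{proof}

The bound improves as $a$ and $b$ decrease. This suggests spreading both $|\e|$
and $1-\e$ almost evenly over dyadic scales, a device familiar from blind search
\citep{drww}.

\begin{theorem}\label{thm:psi}
Assume (S). Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing with
\begin{equation}\label{int}
 \int_1^\infty\frac{dt}{t\psi(t)}<\infty .
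\end{equation}
Then there is a multiplier density $g$, depending only on $\psi$ and $\alpha$,
with the following property. For each $\eta\in(0,1)$ there is
$C=C(\phi,\psi,\eta)$ such that, whenever $\tau\ge2$ and $\TRW(\pi)\le\tau$, we
have $T_g(\pi,o)\le C\tau\psi(\tau)$ for all $o$ outside a set of
$\pi$-probability at most $\eta$.
\end{theorem}

\begin{proof}
Let $n=3+1/\alpha$. By \eqref{int} we can choose $p_j$ proportional to
$1/\psi(2^{j/n})$ with $\sum_{j\ge1}p_j=1/3$. Then
\[
 g(\e)=\sum_{j\ge1}p_j2^j\left\{\I(2^{-j}\le|\e|<2^{1-j})
 +\I(1-2^{-j}\le\e<1)\right\}
\]
is a density. The $p_j$ are nonincreasing, so $w(2^{-j})\ge p_j$. Take
$L=C\gamma^{-1/\alpha}$, $(R,\ell)=(NL\log(L/\gamma),1)$ and
$i=\lceil\log_2(2R/\delta)\rceil$.

Let $\delta\le|x|<|y|\le2R$ and $\e=x/y$. If $\e\le1/2$, then
$\phi(x-y)\le1/|y|$ and $\phi(x-y)/\uq(x,y)\le2/p_i$. If $\e>1/2$, let $j$ be the
largest integer with $2^j\le2R\wedge(1-\e)^{-1}$, so that $1\le j\le i$. Then
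$g(\e)\ge p_j2^j$ and $|y|\phi(x-y)\le2^{j+1}$, so the ratio is at most
$8/p_j\le8/p_i$. Thus \eqref{main} gives
$T_g\le C\tau/p_i\le C\tau\psi(2^{i/n})$.

Finally, $2^i\le C_1\tau^{n-1}$ for some constant $C_1\ge1$. Hence
$2^{i/n}\le\max(C_1,\tau)$ and $\psi(2^{i/n})\le\psi(C_1)\psi(\tau)$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section we show that Theorems~\ref{thm:beta} and~\ref{thm:psi} cannot be
improved. Let $K$ be an MH kernel with proposal kernel $Q$, and let
$\Phi(A)=\int_A\pi(x)K(x,A^c)\,dx$. If $A^c\subset B\cup B'$, then the test
function $\I_A$ and reversibility give
\begin{equation}\label{flow}
 \frac1{T(K)}\le\frac{\Phi(A)}{\pi(A)\pi(A^c)},\qquad
 \Phi(A)\le\int_A\pi(x)Q(x,B)\,dx+\int_{B'}\pi(y)Q(y,A)\,dy .
\end{equation}
We work with unnormalized targets, which does not affect $\Phi(A)/\pi(A)$.

Upper bounds for RWMH will come from the form
\[
 U(f)=\iint_{|x-y|\le8}\{f(x)-f(y)\}^2\{\pi(x)\wedge\pi(y)\}\,dx\,dy .
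\]
For a suitable $\sigma$ the density of $\sigma Z$ is bounded below on $[-8,8]$.
Hence
\begin{equation}\label{U}
 \TRW(\pi)\le C\sup_f\ \inf_{z\in\R}\ \frac{\int(f-z)^2\pi}{U(f)},
\end{equation}
with $C$ depending only on $\phi$. We also need a standard discrete Hardy
inequality.

\begin{lemma}\label{lem:hardy}
Let $L\ge1$, let $(f_n)_{n\in\mathbb Z}$ be real numbers, and let
$S=\sum_ne^{-|n|/L}(f_{n+1}-f_n)^2$. Then
\[
 \sup_ne^{-|n|/L}(f_n-f_0)^2\le CLS,\qquad
 \sum_ne^{-|n|/L}(f_n-f_0)^2\le CL^2S .
\]
\end{lemma}

\begin{proof}
For $n>0$ and $\beta\in\{1,1/2\}$ the Cauchy--Schwarz inequality gives
\[
 (f_n-f_0)^2\le2Le^{\beta n/L}\sum_{0\le j<n}e^{-\beta j/L}(f_{j+1}-f_j)^2 .
\]
The case $\beta=1$ is the first claim. For the second, take $\beta=1/2$, multiply
by $e^{-n/L}$, and use $\sum_{n>j}e^{-n/(2L)}\le2Le^{-j/(2L)}$. Negative $n$ are
treated in the same way.
\end{proof}

\subsection{A multimodal target}

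Consider first the equal mixture of the uniform distributions on $[0,1]$ and
$[\lambda,\lambda+1]$, with $\lambda$ large. This is a box-shaped version of the
bimodal Example~1 of \citet{dutta}. With $\sigma$ of order $\lambda$, the RWMH
proposal density is at least $c/\lambda$ between any two points of the support,
so $\TRW\le C\lambda$. For RDMH with origin $0$ and uniform multiplier, \eqref{q}
gives $\Phi([0,1])\le1/(8\lambda^2)$, so $T_g\ge2\lambda^2$. The difficulty is to
leave the mode that contains the origin.

To defeat every origin we repeat the modes periodically and scatter very narrow
grains between them.

\begin{theorem}\label{thm:comb}
Assume (S). Let $g$ be any multiplier density, $\lambda\ge20$ and $\zeta>0$.
There is a smooth positive target satisfying (A1) such that
$\TRW(\pi)\le C\lambda$ and
\[
 \frac1{T_g(\pi,o)}\le\frac C\lambda\,\mathrm P(|\e|\le8/\lambda)+\zeta
 \qquad\text{for every }o\in\R .
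\]
The constant $C$ depends only on $\phi$.
\end{theorem}

\begin{proof}
Let $\rho,\omega,\kappa>0$ be small, with $1/\rho$ an integer and
$3\omega/\rho+\kappa\le1/\lambda$. For $n\in\mathbb Z$, call
$I_n=[n-1/\lambda,n+2/\lambda]$ a \emph{tooth} and
$[n\rho-\omega,n\rho+2\omega]$ a \emph{grain}. The \emph{core} of either is its
closed middle third. Let $H$ be a smooth $1$-periodic function with values in
$[\kappa,1]$, equal to $1$ on all cores and to $\kappa$ outside the teeth and
grains. Then $\int_0^1H\le4/\lambda$. The target
\[
 \pi(x)=H(x)\sech x
\]
satisfies (A1) with $p=\infty$.

\underline{\emph{The random walk.}} Let $f_n$ be the Lebesgue average of $f$ over
the core of $I_n$. For $y$ in this core and $x\in[n,n+2]$ we have
$\pi(x)\wedge\pi(y)\ge c\pi(x)$. By Jensen's inequality,
\[
 \sum_n\int_n^{n+2}(f-f_n)^2\pi\le C\lambda U(f).
\]
Keeping only the core of $I_{n+1}$ in the $n$th integral gives
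$\sum_ne^{-|n|}(f_{n+1}-f_n)^2\le C\lambda^2U(f)$. Since
$\pi([n,n+1])\le Ce^{-|n|}/\lambda$, these two bounds and Lemma~\ref{lem:hardy}
with $L=1$ give $\int(f-f_0)^2\pi\le C\lambda U(f)$. By \eqref{U},
$\TRW(\pi)\le C\lambda$.

\underline{\emph{The dive.}} Fix $o$. In \emph{Case I}, $o$ is within distance
$1/\lambda$ of a tooth $I_{n_0}$, and we take $A=I_{n_0}$. In \emph{Case II} it
is not, and we take for $A$ the core of a grain inside $[o+\rho,o+3\rho]$. In
both cases $A\subset[o-1,o+1]$ and $\pi(A)\ge c|A|\sech o$, and the conditional
law $\pi(\cdot\mid A)$ has density at most $C/|A|$. A nearby tooth shows that
$\pi(A^c)\ge c\pi(A)$. Hence $1/T_g\le C\Phi(A)/\pi(A)$. We use \eqref{flow} to
split $\Phi(A)/\pi(A)$ according to the destination $y$ of the move. Let $Y$ be
large.

(i) Moves with $|y-o|>Y$ contribute at most $\mathrm P(|\xi|>Y)$.

(ii) Consider moves to a tooth. In Case II they require
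$|\xi|\ge1/(3\rho\lambda)$, and the probability of this tends to $0$ with $\rho$.
In Case I we have $|x-o|\le4/\lambda$ on $A$, and $|y-o|\ge|n|/2$ on $I_{n_0+n}$
for $n\ne0$. For such $y$, substituting $\e=(x-o)/(y-o)$ in \eqref{q} gives
\[
 \int_Aq(x\to y)\,dx\le\tfrac12\,
 \mathrm E\big[|\e|\,\I\{|\e|\le8/(\lambda|n|)\}\big].
\]
All teeth have length $|A|$. Integrating over $y$ and summing over $n\ne0$, we
see that the contribution is at most
\[
 C\,\mathrm E\big[|\e|\cdot\#\{n\ge1:n\le8/(\lambda|\e|)\}\big]
 \le(C/\lambda)\,\mathrm P(|\e|\le8/\lambda).
\]

(iii) Consider moves to a grain, with $|y-o|\le Y$. Starting points with
$|x-o|<\rho$ occur only in Case I, and contribute at most $C\rho\lambda$. If
$|x-o|\ge\rho$, the values of $\xi$ that produce such a move form a set of
Lebesgue measure at most $3\omega(2Y/\rho+3)/\rho$. Since $\xi$ has a density,
its probability tends to $0$ with $\omega$, uniformly in $x$ and $o$.

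(iv) At all other destinations, $|y-o|\le Y$ and $\pi(y)\le\kappa e^Y\sech o$. We
put these in $B'$. They contribute at most $CYe^Y\kappa/\omega$.

Choose $Y$, $\rho$, $\omega$ and $\kappa$, in this order. Apart from the main
term in (ii), all contributions can be made as small as we please, uniformly in
$o$.
\end{proof}

Under \eqref{moment}, Markov's inequality gives
$\mathrm P(|\e|\le8/\lambda)\le C\lambda^{-s_0}$. Taking
$\zeta=\lambda^{-1-s_0}$ and $\lambda$ proportional to $\tau$, we see that the
nearly linear bounds of Theorem~\ref{thm:psi} require giving up this condition.

\begin{corr}\label{cor:moment}
Assume (S) and \eqref{moment}. For every sufficiently large $\tau$ there is a
smooth positive target satisfying (A1) with $\TRW(\pi)\le\tau$ and
$\inf_oT_g(\pi,o)\ge c\tau^{1+s_0}$, where $c=c(\phi,g,s_0)$.
\end{corr}

\subsection{A needle far from the origin}

The second term of \eqref{W} has a different source. We place a tall thin needle
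next to a hill, on a wide background. The best way out of the needle is a step
onto the hill, and this needs a multiplier close to $1$.

Fix a smooth $h$ with $\I_{[0,1]}\le h\le\I_{[-1,2]}$. Let $L\ge2$, let $u\ge L$
be an integer, and let $v\in[u+4,u+5]$ and $0<\omega\le L^{-2}$. Put $m=e^{-u/L}$
and
\[
 \pi_0(x)=L^{-1}\sech(x/L),\qquad
 \pi_1(x)=m\,h(x-u)+mL^2h\big((x-v)/\omega\big).
\]
The two terms of $\pi_1$ are the hill and the needle.

\begin{lemma}\label{lem:needle}
Assume (S). Both $\pi_0(x)+\pi_1(x)$ and $\pi_0(x)+\pi_1(x)+\pi_1(-x)$ are smooth
positive targets satisfying (A1), and both have $\TRW\le CL^2$, where $C$ depends
only on $\phi$.
\end{lemma}

\begin{proof}
Condition (A1) holds with $p=\infty$. Let $f_n$ be the Lebesgue average of $f$
over $[n,n+1]$. For $y$ in this interval and $x\in[n,n+2]$ we have
$\pi(x)\wedge\pi(y)\ge c\pi_0(x)$. So $\sum_n\int_n^{n+2}(f-f_n)^2\pi_0\le CU(f)$,
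and hence $S\le CLU(f)$ in the notation of Lemma~\ref{lem:hardy}. That lemma now
gives
\[
 \int(f-f_0)^2\pi_0\le CL^2U(f),\qquad m(f_u-f_0)^2\le CL^2U(f).
\]
The function $\pi_1$ is supported in $[u-1,u+6]$, is at most $mL^2$, and has
integral at most $6m$. For $y\in[u,u+1]$ we therefore have
$\pi(x)\wedge\pi(y)\ge\pi_1(x)\wedge m\ge\pi_1(x)/L^2$. It follows that
$\int(f-f_u)^2\pi_1\le L^2U(f)$, and then that
$\int(f-f_0)^2\pi_1\le CL^2U(f)$. The reflected term is handled in the same way,
with $f_{-u-1}$ in place of $f_u$. Now apply \eqref{U}.
\end{proof}

\begin{theorem}\label{thm:betalow}
Assume (S), and let $g$ be a signed Beta$(a,b)$ multiplier with $a>0$ and
$0<b\le1$. For every sufficiently large $\tau$ there is a smooth positive target
satisfying (A1) such that $\TRW(\pi)\le\tau$ and
\[
 T_g(\pi,o)\ge c\,W_{a,b}(\tau)\qquad\text{for every }o\in\R,
\]
where $c=c(\phi,g)$.
\end{theorem}

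\begin{proof}
It is enough to find one target for each term of \eqref{W}. Since
$\mathrm P(|\e|\le8/\lambda)\le C\lambda^{-a}$, Theorem~\ref{thm:comb} with
$\zeta=\lambda^{-1-a}$ takes care of the first term.

For the second, take $\pi(x)=\pi_0(x)+\pi_1(x)+\pi_1(-x)$ with
\[
 u=\lceil L\{1+(1-b)\log L\}\rceil,\qquad v=u+4,\qquad\omega=L^{-2/b}.
\]
Then $m$ is of exact order $L^{b-1}$. By symmetry we may suppose $o\le0$. Let
$A=[v,v+\omega]$, which carries at most half of the total mass and has
$\pi(A)\ge mL^2\omega$.

Fix $x\in A$ and put $d=x-o\ge u$. Let $\Delta=\big||y-o|-d\big|$, which is the
distance from $y$ to $\{x,2o-x\}$. The multiplier that links $y$ to $x$ satisfies
\[
 1-|\e|=\Delta/\max(|y-o|,d)\ge\tfrac12(1\wedge\Delta/d).
\]
So \eqref{q} gives $q(y\to x)\le Cd^{-1}(1\wedge\Delta/d)^{b-1}$. Suppose that
$0\le F\le M$ and $\int F\le Mr$, with $r\le d$. Integrating separately over
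$\{\Delta\le r\}$ and $\{\Delta>r\}$, we get
\[
 \int F(y)q(y\to x)\,dy\le CM(r/d)^b .
\]
Apply this to the background, the two hills and the two needles, with $(M,r)$
equal to $(4/L,L)$, $(6m,1)$ and $(6mL^2,\omega)$ respectively. The result is
\[
 \int\pi(y)q(y\to x)\,dy\le Cu^{-b}(L^{b-1}+m+mL^2\omega^b)\le Cmu^{-b}.
\]
By \eqref{flow}, $\Phi(A)\le Cm\omega u^{-b}$ and $T_g(\pi,o)\ge cL^2u^b$. By
Lemma~\ref{lem:needle} we may take $L$ to be a constant multiple of $\sqrt\tau$.
\end{proof}

\textbf{Remark:} Theorems~\ref{thm:beta} and~\ref{thm:betalow} give the following
exact worst-case orders, against Gaussian RWMH, for the multipliers that appear
in \citet{dutta}.
\begin{center}
\begin{tabular}{c|cccc}
$(a,b)$&$(\frac12,1),\ (\frac12,\frac12)$&$(1,1),\ (1,\frac12)$
&$(2,1),\ (2,\frac12)$&$(3,\frac12)$\\[2pt]\hline
order&$\tau^{3/2}$&$\tau^2$&$\tau^3$&$\tau^4$
\end{tabular}
\end{center}
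In the needle-in-haystack experiment of that paper, the two multipliers with
$a=1/2$ also had the smallest mean squared errors.

\subsection{Arbitrary proposals}

We now show that no other proposal improves on Theorem~\ref{thm:psi}. Fix
$n\ge1$. A \emph{proposal rule} is a family of Markov kernels $Q_o(x,dy)$,
jointly measurable in $(o,x)$ and indexed by an $n$-tuple $o$ of points. We think
of $o$ as a pilot sample from the target. The kernels need not have densities or
any invariance. Let $T_Q(\pi,o)$ be the relaxation time of the MH chain with
proposal $Q_o$, as defined for general proposals by \citet{tierney}. RDMH is a
rule with $n=1$.

\begin{theorem}\label{thm:kraft}
Assume (S). Let $Q$ be a proposal rule, let $\psi:[1,\infty)\to[1,\infty)$ be
nondecreasing, and let $\eta=4^{-n}/2$. Suppose that there is $C_1$ such that,
whenever $\tau\ge2$ and $\pi$ is a smooth positive density with
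$\TRW(\pi)\le\tau$, we have $T_Q(\pi,o)\le C_1\tau\psi(\tau)$ outside a set of
$\pi^{\otimes n}$-probability at most $\eta$. Then \eqref{int} holds.
\end{theorem}

\begin{proof}
As in Kraft's inequality, one unit of probability has to be shared among all
scales. For $j\ge1$ let $L=16^j$ and $\omega=L^{-2}$. Let $u$ range over
$\{L,\dots,2L-1\}$ and $v$ over $u+4+\omega\{0,\dots,L^2-1\}$. This gives $L^3$
targets
\[
 \pi_{j,u,v}(x)=\sech x+L\pi_1(Lx).
\]
They are rescaled copies of $\pi_0+\pi_1$, so Lemma~\ref{lem:needle} gives
$\TRW\le\tau_j:=C_0256^j$ with $C_0\ge1$. Each has total mass at most $10$. The
interval $A_v=[(v-\omega)/L,(v+2\omega)/L]$ contains the whole needle. It has
mass at least $e^{-2}$, and its complement has mass at least $1$. By
\eqref{flow},
\[
 \frac1{T_Q(\pi_{j,u,v},o)}\le
 C\int\big\{\sech y+L\,\I(u-1\le Ly\le u+2)\big\}\,Q_o(y,A_v)\,dy .
\]
For fixed $u$, the sets $A_v$ lie in $V_u=[(u+3)/L,(u+6)/L]$ and cover each point
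at most four times. The sets $V_u$ also cover each point at most four times, and
so do the sets $\{y:u-1\le Ly\le u+2\}$. If $u-1\le Ly\le u+2$, then $y\in[0,3]$
and $V_u\subset y+[1/L,7/L]$. Summing over $v$ and then over $u$, we obtain
\[
 \frac1{L^3}\sum_{u,v}\frac{L^2}{T_Q(\pi_{j,u,v},o)}
 \le\frac CL+C\int_0^3Q_o\big(y,\,y+[1/L,7/L]\big)\,dy .
\]
The intervals $[16^{-j},7\cdot16^{-j}]$ are disjoint. So the sum of the right
side over $j$ is bounded by an absolute constant, for every $o$.

Let $\nu$ be the probability measure with density proportional to $\sech x$. Each
normalized target is at least $\nu/4$, so its exceptional set has
$\nu^{\otimes n}$-measure at most $1/2$. Outside that set,
$L^2/T_Q\ge1/\{C_0C_1\psi(\tau_j)\}$. Integrating over $o$ against
$\nu^{\otimes n}$ gives $\sum_j1/\psi(C_0256^j)<\infty$. Since $\psi$ is
nondecreasing, this implies \eqref{int}.
\end{proof}

\section{Higher dimensions}\label{sec:high}

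\citet{dutta} ends by proposing a version of RDMH on $\R^k$. The comparison of
Section~\ref{sec:conv} has no analogue there, either for that algorithm or for
any other rule that uses only an origin. On the line, the way from $x$ to the
origin is determined by its end points. In the plane the target can follow a thin
curved ridge between them.

\begin{theorem}\label{thm:high}
For each $k\ge2$ there is a constant $C_k$ with the following property. Let $Q$
be any proposal rule on $\R^k$ with $n=1$, and let $0<\eta<1$. Then there is a
bounded, compactly supported density $\pi$ such that RWMH with suitably scaled
spherical normal increments has relaxation time at most $C_k$, while
$T_Q(\pi,o)\ge1/\eta$ for all $o$ outside a set of $\pi$-probability at most
$\eta$.
\end{theorem}

\begin{proof}
Write $x=(x_1,x')$ with $x'\in\R^{k-1}$. Choose $c_0,c_1,c_2\in[0,1]^{k-1}$,
$z\in[0,1]$ and $t\in[3,4]$ independently and uniformly. Put
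$P(r)=c_0+c_1r+c_2r^2$. For small $s$ with $1/s$ an integer, let
\[
 \Gamma=\{x:\ z\le x_1\le z+5,\ x'-P(x_1)\in[0,s]^{k-1}\},\qquad
 \pi(x)\propto e^{-x_1/s}\,\I_\Gamma(x).
\]

Cut $\Gamma$ at $x_1=z+s,z+2s,\dots$ into cells $\Gamma_0,\Gamma_1,\dots$ of
volume $s^k$. The density is of order $e^{-i}s^{-k}$ on $\Gamma_i$. The union of
two consecutive cells has diameter at most $Cs$, so the $N(0,s^2I)$ proposal
density is at least $cs^{-k}$ between any two of its points. Let $f_i$ be the
Lebesgue average of $f$ over $\Gamma_i$, and let $\E$ be the Dirichlet form of
this RWMH. By Jensen's inequality,
$\sum_i\int_{\Gamma_i\cup\Gamma_{i+1}}(f-f_i)^2\pi\le C\E(f)$, and hence
$\sum_ie^{-i}(f_{i+1}-f_i)^2\le C\E(f)$. Lemma~\ref{lem:hardy} with $L=1$,
applied to this finite sequence extended by constants, gives
$\Var_\pi f\le C_k\E(f)$.

Now let $A=\{x\in\Gamma:t\le x_1\le t+s\}$, so that $\pi(A)\le1/2$. A stationary
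chain does not enter the null set $\Gamma^c\cup\{o\}$. Therefore \eqref{flow}
gives
\[
 \frac1{T_Q(\pi,o)}\le2\beta(o),\qquad
 \beta(o):=\int Q_o\big(x,\Gamma\setminus\{o,x\}\big)\,\pi(dx\mid A).
\]
Given the target, draw $O\sim\pi$ and $X\sim\pi(\cdot\mid A)$ independently. We
claim that $\mathrm E\beta(O)\to0$ as $s\to0$, where the expectation includes the
choice of the target.

Write $O'=P(O_1)+V$ and $X'=P(X_1)+\tilde V$. The variables
$O_1,X_1,V,\tilde V,c_0,c_1,c_2$ are independent. Both $O_1$ and $X_1$ have
densities bounded by $1$, since they are independent shifts of $z$ and $t$. Also
$\mathrm P(O_1>2)\le e^{-1/s}$. On $\{O_1\le2\}$ the map
$(c_0,c_1)\mapsto(O',X')$ has Jacobian $|X_1-O_1|^{k-1}\ge1$. So on this event
the law of $(O,X,V,\tilde V,c_2)$ is dominated by the product of Lebesgue measure
on a fixed bounded set $\mathcal B\subset\R^{2k}$ and the law of
$(V,\tilde V,c_2)$. In these variables,
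\[
 P(r)=P_0(r)+c_2(r-O_1)(r-X_1),
\]
where the affine function $P_0$ is determined by $(O,X,V,\tilde V)$.

Let $\rho\ge s$. If $|y_1-O_1|>\rho$ and $|y_1-X_1|>\rho$, the values of $c_2$
for which $y'-P(y_1)\in[0,s]^{k-1}$ have measure at most $(s/\rho^2)^{k-1}$.
Every other point of $\Gamma$ is within distance $C\rho$ of $O$ or $X$. By
Fubini's theorem,
\[
 \mathrm E\beta(O)\le e^{-1/s}+C\Big(\frac s{\rho^2}\Big)^{k-1}
 +\int_{\mathcal B}Q_o\big(x,\{y:0<\dist(y,\{o,x\})\le C\rho\}\big)\,do\,dx .
\]
The last term does not depend on $s$, and it tends to $0$ with $\rho$ by
dominated convergence. This proves the claim. Thus for small $s$ some target has
$\int\beta\,d\pi\le\eta^2/2$. Markov's inequality then gives
$\pi(\beta>\eta/2)\le\eta$.
\end{proof}

\section{Further works}\label{sec:further}

Our upper bounds keep the origin fixed at a typical point. In practice it would
come from a preliminary run, or be refreshed from a second chain as in the
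stretch move of \citet{gw}. We have not analyzed such schemes.

The exact order \eqref{W} is proved for normal increments and $b\le1$. For
heavier-tailed increments the lower bounds of Section~\ref{sec:ex} remain valid,
but we do not claim that they are sharp for Beta multipliers. For $b>1$
Assumption (G) fails, and Step III in the proof of Theorem~\ref{thm:main} would
need a different argument. Finally, Theorem~\ref{thm:high} concerns a single
draw. A second draw supplies a length scale, and the proof does not extend to
that case.

\end{document}
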